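\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cB}{\mathcal{B}}

\title{\LARGE \bf A short proof of indexability for the maintenance of
automated DR devices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automated demand response devices (ADRs) fail without notice, and a utility
has to decide from noisy meter readings which ones to repair. Abad and Iyengar
modeled this decision as a restless bandit problem. Their main theorem states
that the problem is Whittle-indexable. In this paper, we prove the theorem by
subtracting two Bellman equations and taking one supremum. The proof needs no
auxiliary lemma. It avoids the convexity and threshold results behind the
original argument, and also the stopping times and activation counts behind
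later results on bandits with restarts. It shows, in addition, that the
advantage of doing nothing grows with the subsidy at rate at least $1-\beta$,
where $\beta$ is the discount factor. This bound replaces an incorrect step
in the original argument. We also give a short, independent proof that a
threshold policy is optimal for a single ADR.
\end{abstract}

\section*{Nomenclature}

\subsection*{Constants and parameters}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$Q_{sa}(\bx)$}]
\item[$\lambda$] Savings from a working ADR in one event, $\lambda\ge0$
\item[$c$] Repair cost, any real number
\item[$p$] Failure probability between events, $p\in[0,1]$
\item[$\beta$] Discount factor, $\beta\in(0,1)$
\item[$\gamma_0,\gamma_1$] Failed state, working state
\item[$\alpha_0,\alpha_1$] Do-nothing action, repair action
\end{IEEEdescription}

\subsection*{Variables}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$Q_{sa}(\bx)$}]
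\item[$\bx$] Meter readings from one event
\item[$b$] Conditional probability that the ADR works
\item[$\mu,\zeta$] Subsidies for doing nothing
\end{IEEEdescription}

\subsection*{Functions}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$Q_{sa}(\bx)$}]
\item[$Q_{sa}(\bx)$] Density of the readings in state $s$ under action $a$
\item[$V_c(b)$] Optimal value when a repair costs $c$
\item[$H_c(b)$] Value of doing nothing, then acting optimally
\item[$R_c$] Value of repairing, then acting optimally
\item[$f_c(b)$] Advantage $H_c(b)-R_c$ of doing nothing
\end{IEEEdescription}

\section{Introduction}

In a demand response (DR) program, an automated device (ADR) reduces a
customer's load whenever the utility calls a DR event. A failed device shows
up only through noisy meter readings, and there are far fewer repair crews
than devices. Abad and Iyengar~\cite{AI} proposed to dispatch the crews
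according to Whittle's index~\cite{W88}. This requires the problem to be
\emph{indexable}: a larger subsidy for leaving a device alone must never
remove a state from the set where leaving it alone is optimal.

Indexability is Theorem~2 of~\cite{AI}, and it comes at the end of a chain of
results. Convexity of the value function and a perspective transformation show
that the advantage of doing nothing is convex in the belief. This gives a
threshold policy, then a statement about level sets, and finally monotonicity
of the threshold in the subsidy. The last two steps overlook the effect of the
subsidy on future values; Section~\ref{sec:example} shows that this effect
cannot be ignored.

The closest later work is by Akbarzadeh and Mahajan~\cite{AM19,AM22}. They
proved that a bandit is indexable whenever the active action restarts it from
a fixed distribution, as a repair does here. The insight that the restart
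alone is enough is theirs. The development in~\cite{AM22}, stated for finite
or countable state spaces, characterizes the passive set by stopping times
(Proposition~1), bounds increments of the value function by discounted
activation counts (Lemma~2), gives sufficient conditions in terms of pairs of
policies (Theorem~1), and specializes them to restarts (Proposition~2(b)).
For real state spaces, Ni\~no-Mora~\cite{NM} gives a verification theorem
whose hypotheses concern the performance of threshold policies. Avrachenkov
et al.~\cite{APZ} recently obtained threshold results for restart models in
which nothing is observed between restarts.

Our contribution is a proof that works directly on the Bellman equation. A
subsidy is the same as an increase in the repair cost. Such an increase
lowers the value of repairing by an amount that does not depend on the belief.
No belief loses more value than this amount, so the value of waiting one event
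falls by at most $\beta$ times as much. Waiting therefore becomes more
attractive. The tool is the usual supremum estimate of discounted dynamic
programming~\cite{B65}. The bound it produces is a version of the familiar
fact that the value of a stopping problem is $1$-Lipschitz in the retirement
reward; see Whittle~\cite{W80}. We derive the bound in place, and take only
the Bellman equation from the literature.

For completeness, we also prove the threshold theorem of~\cite{AI}, although
our proof of indexability does not use it. The near-optimality of the index
policy reported in~\cite{AI} is an experimental finding, and we make no claim
about it.

\section{ADR maintenance problem}
\label{sec:maintenance}

We use the model of~\cite{AI}. Before each event, the ADR is in a hidden state
$s\in\{\gamma_0,\gamma_1\}$ and the utility picks one of two actions.
\begin{itemize}
\item Under $\alpha_0$, a working ADR earns $\lambda$ and then fails with
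probability $p$. A failed ADR earns $0$ and stays failed.
\item Under $\alpha_1$, whatever the state, the utility earns $\lambda-c$ and
the ADR is working before the next event with probability $1-p$.
\end{itemize}
A fixed payment to the customer in every event affects no decision and is
omitted. Under action $a$, the event produces readings $\bx$ with density
$Q_{sa}$. Given $(s,a)$, the readings and the next state are independent of
each other and of the past. The densities are arbitrary, so random load-sheds
and clock mismatches are allowed.

Let $b\in[0,1]$ be the probability that the ADR works, given the history.
After $\alpha_1$, the next belief is $1-p$. Under $\alpha_0$, the readings
have density
$W_b(\bx)=bQ_{\gamma_1\alpha_0}(\bx)+(1-b)Q_{\gamma_0\alpha_0}(\bx)$. By
Bayes' rule, the expected value of a function $v$ at the next belief is then
\begin{equation}
\label{eq:K}
(Kv)(b)=\int_{W_b>0}
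v\!\left(\frac{(1-p)\,b\,Q_{\gamma_1\alpha_0}(\bx)}{W_b(\bx)}\right)
W_b(\bx)\,\mathrm{d}\bx .
\end{equation}
The operator $K$ is linear, $Kv\le\sup v$, and $(Kv)(0)=v(0)$.

\subsection{Optimal policy}

A policy $\pi$ selects each action as a measurable function of the earlier
actions and readings. Let $V_c^\pi(b)$ be its expected total
$\beta$-discounted profit when the ADR initially works with probability $b$,
and let $V_c=\sup_\pi V_c^\pi$. As in~\cite{AI}, we start from the standard
dynamic programming theorem for discounted, partially observed
problems~\cite{A65,S78,BS}. It states that $V_c$ is the unique bounded
measurable solution of the Bellman equation
\begin{align}
V_c(b)&=\max\{H_c(b),\,R_c\}, \label{eq:V}\\
H_c(b)&=\lambda b+\beta (KV_c)(b), \label{eq:H}\\
R_c&=\lambda-c+\beta V_c(1-p), \label{eq:R}
\end{align}
and that it is optimal always to take an action attaining the maximum. Put
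$f_c(b)=H_c(b)-R_c$. Then $\alpha_0$ is optimal at $b$ when $f_c(b)\ge0$, and
$\alpha_1$ is optimal when $f_c(b)\le0$.

\begin{theorem}
\label{thm:threshold}
For every $c$, the set $I=\{b: f_c(b)\le0\}$ is empty or an interval
$[0,b^\ast]$. Thus it is optimal to repair exactly when $b\le b^\ast$, where
we take $b^\ast<0$ if $I$ is empty.
\end{theorem}

\begin{proof}
By~\eqref{eq:V},
\[
I=\{b:V_c(b)\le R_c\}=\bigcap_\pi\{b:V_c^\pi(b)\le R_c\}.
\]
Conditioning on the initial state shows that each $V_c^\pi$ is affine in $b$,
so $I$ is a closed interval. Suppose it contains a point $b$. Then
$R_c=V_c(b)\ge0$, because never repairing earns a non-negative profit. Since
$V_c(0)=\max\{\beta V_c(0),R_c\}$, the number $V_c(0)$ is either $0$ or $R_c$.
In both cases $V_c(0)\le R_c$, so $0\in I$.
\end{proof}

The treatment of $b=0$ follows~\cite{AI}, and the convexity of repair regions
is classical~\cite{R71}. Describing $I$ through $V_c$ instead of $f_c$ makes
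the convexity lemma of~\cite{AI} unnecessary.

\section{ADR repair scheduling problem}
\label{sec:scheduling}

Now let $M$ crews serve $D$ devices, whose parameters may differ. Whittle's
relaxation treats each device separately and adds a subsidy $\mu$ to the
profit of $\alpha_0$. Let $\cB_0(\mu)$ be the set of beliefs at which
$\alpha_0$ is optimal under this subsidy. The scheduling problem is
\emph{indexable} if, for every device, $\mu\le\zeta$ implies
$\cB_0(\mu)\subseteq\cB_0(\zeta)$.

Subtracting $\mu$ from the profit of both actions lowers the value of every
policy by the same constant $\mu/(1-\beta)$. It also turns the subsidized
problem into the maintenance problem with repair cost $c+\mu$. Hence
\begin{equation}
\label{eq:passive}
\cB_0(\mu)=\{b:f_{c+\mu}(b)\ge0\}.
\end{equation}

\begin{theorem}
\label{thm:index}
The ADR repair scheduling problem is indexable. In fact, for all real
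$\mu<\zeta$ and all $b\in[0,1]$,
\begin{equation}
\label{eq:slope}
f_{c+\zeta}(b)-f_{c+\mu}(b)\ge(1-\beta)(\zeta-\mu).
\end{equation}
\end{theorem}

\begin{proof}
Let $\Delta V=V_{c+\mu}-V_{c+\zeta}$, define $\Delta H$ and $\Delta R$ in the
same way, and put $S=\sup_b\Delta V(b)<\infty$. No policy gains from a higher
repair cost, so $\Delta V\ge0$. Taking differences in~\eqref{eq:R},
\eqref{eq:H} and~\eqref{eq:V}, in this order, gives
\begin{align*}
\Delta R&=\zeta-\mu+\beta\,\Delta V(1-p)\ge\zeta-\mu>0,\\
\Delta H(b)&=\beta\,(K\Delta V)(b)\le\beta S,\\
\Delta V(b)&\le\max\{\Delta H(b),\Delta R\}\le\max\{\beta S,\Delta R\}.
\end{align*}
By the last line, $S\le\beta S$ or $S\le\Delta R$. The first alternative
forces $S\le0$, so $S\le\Delta R$ in either case. Therefore
\[
f_{c+\zeta}(b)-f_{c+\mu}(b)=\Delta R-\Delta H(b)\ge(1-\beta)\,\Delta R .
\]
This proves~\eqref{eq:slope}, and indexability follows
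from~\eqref{eq:passive}.
\end{proof}

Inequality~\eqref{eq:slope} also covers the other usual forms of the
definition. If ties are resolved in favor of repair, the passive sets are
$\{b:f_{c+\mu}(b)>0\}$, and these too increase with $\mu$. Equivalently, the
repair interval of Theorem~\ref{thm:threshold} shrinks as the subsidy grows,
which is the form used in~\cite{AI}. Since $f_c$ is bounded, \eqref{eq:slope}
further shows that the passive set is empty for very negative $\mu$ and is all
of $[0,1]$ for large $\mu$, as the definition in~\cite{W88} requires.

The only special feature of the model in this proof is that $\Delta R$ does
not depend on the state. That remains true on any Borel state space, with any
bounded measurable rewards for the two actions, provided the active action
draws the next state from a fixed law $\nu$. Replacing $\Delta V(1-p)$ by
$\int\Delta V\,\mathrm{d}\nu$ thus proves the restart theorem
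of~\cite{AM19,AM22} in that setting.

The index used in~\cite{AI} is
$\mu^\ast(b)=\inf\{\mu\ge0:b\in\cB_0(\mu)\}$. It is computed there by binary
search, starting from an upper bound found by repeated doubling.
Theorem~\ref{thm:index} gives the best such bound in closed form.

\begin{corollary}
\label{cor:max}
Let $\Lambda=\lambda/(1-\beta(1-p))$. If $\mu\ge\Lambda-c$, then
$\cB_0(\mu)=[0,1]$. If $\mu<\Lambda-c$, then repair is strictly optimal at
$b=0$. Hence
\[
\max_b\mu^\ast(b)=\mu^\ast(0)=\max\{\Lambda-c,\,0\}.
\]
\end{corollary}

\begin{proof}
For $v(b)=\Lambda b$, equation~\eqref{eq:K} gives $Kv=(1-p)v$. With repair
cost $\Lambda$, substituting $v$ in~\eqref{eq:H} and~\eqref{eq:R} yields
$\Lambda b$ and $0$, respectively. So $v$ solves the Bellman equation, and
$f_\Lambda(b)=\Lambda b$. This function is non-negative and vanishes at $b=0$.
Both claims now follow from~\eqref{eq:slope}.
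\end{proof}

\section{Numerical example}
\label{sec:example}

The proofs of Corollary~1 and Theorem~2 in~\cite{AI} identify the repair set
under subsidy $\mu$ with $\{b:f_c(b)\le-\mu\}$, for one fixed function $f_c$.
The true repair set is $\{b:f_{c+\mu}(b)\le0\}$. These sets differ for the
parameters used in the experiments of that paper, namely $\lambda=1$, $c=3$,
$p=0.05$ and $\beta=0.9$, whatever the densities of the readings.

Take $\mu=2$. Since $\Lambda-c=113/29>2$, Corollary~\ref{cor:max} shows that
repair is strictly optimal at $b=0$. On the other hand, no event earns more
than $1$, so $R_c\le V_c(0)\le1/(1-\beta)$ and
\[
f_c(0)=\beta V_c(0)-R_c\ge-(1-\beta)R_c\ge-1>-\mu .
\]
Thus $0$ belongs to the true repair set but not to $\{b:f_c(b)\le-\mu\}$.

One could instead read the function in~\cite{AI} as changing with $\mu$. The
sets are then level sets of different functions, and their nesting needs a
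separate argument. Inequality~\eqref{eq:slope} supplies it.

\section{Conclusions}

We proved that the ADR repair scheduling problem is indexable for every
discount factor in $(0,1)$, every failure probability and repair cost, and
every observation model. The proof is a single comparison of the Bellman
equations at two repair costs, and it is independent of the threshold
structure of the optimal policy. The comparison also gives strict monotonicity
in the subsidy and the exact value of the largest Whittle index.

\end{document}
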